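\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newcommand{\Z}{\mathbb Z}
\newcommand{\C}{\mathbb C}
\newcommand{\cL}{\mathcal L}
\newcommand{\cB}{\mathcal B}
\newcommand{\cG}{\mathcal G}
\newcommand{\cI}{\mathcal I}
\newcommand{\cK}{\mathcal K}
\newcommand{\sL}{\mathsf L}
\newcommand{\bu}{\boldsymbol u}
\newcommand{\jx}{\langle\xi\rangle}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\spr}{spr}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}

\title{Exact cycles and the optimal convergence factor of constant-stencil multigrid with coarsening by three for the periodic MAC Stokes scheme in two dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Local Fourier analysis is normally used to optimize the smoothing factor of a given relaxation scheme. We use it at complex frequencies to optimize the whole multigrid cycle. We consider the marker and cell (MAC) scheme for the two-dimensional Stokes equations on periodic grids, with coarsening by three and three unknowns per cell on every level. The stencils are invariant under coarse-grid translations and may depend on the level. We prove that some Petrov--Galerkin $V(1,0)$-cycle with finite stencils is a direct solver, so the optimal two-grid convergence factor is zero. We then restrict the stencil radius to $r$ on all levels and optimize over cycles in additive form, a class that contains the usual $V$-cycles. The optimal convergence factor in the $H^1\times L^2$ norm, taken uniformly in the mesh size and the number of levels, is $\exp(-\Theta(r^2))$. In contrast, the factor is at least $\exp(-O(r))$ for mirror-symmetric cycles. For relaxation bounded independently of $r$, the same barrier holds for the five-point Laplacian and for the three-dimensional MAC scheme.
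\end{abstract}

\section{Introduction}

This paper concerns the speed that multigrid can reach for the Stokes equations discretized by the MAC scheme. The standard design tool is local Fourier analysis (LFA) \cite{Brandt}, which applies to methods with constant stencils. One fixes a relaxation scheme, for example of Braess--Sarazin \cite{BS}, Uzawa or distributive type, and minimizes its smoothing factor over a few parameters \cite{HM,He21}.

He \cite{He22} did this for three mass-based schemes with coarsening by three, and obtained the optimal smoothing factors $17/47$ and $\sqrt{17/47}$. The computations in \cite{He22} show that the actual convergence also depends on the grid transfers, and that it falls behind the powers of the smoothing factor as sweeps are added. The smoothing factor is used there because the two-grid factor is hard to minimize. The underlying question therefore remains: how fast can a cycle with constant stencils and coarsening by three converge when all of its components are optimized?

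Two lines of earlier work bear on this question. The first concerns reduction methods. With red-black coarsening, the five-point Laplacian has an exact two-grid method; see \cite{LH}. Total reduction \cite{ST} forms coarse operators by multiplying the symbol over its harmonics, a product that we also use. The second concerns low-rank approximation of Green's functions \cite{BH,Ma}. Hauck and Peterseim \cite{HP} conjectured that coarse basis functions for scalar elliptic problems in dimension $d$ can be localized to radius $r$ with error $\exp(-cr^{d/(d-1)})$. Hauck, Ma and Peterseim \cite{HMP} address this conjecture and prove the bound $\exp(-cn^{1/(d-1)})$ for the $n$-widths of locally harmonic functions. These works suggest the rate $\exp(-cr^2)$ in two dimensions. We shall see, however, that constant-stencil cycles with bounded relaxation cannot attain it even for the Laplacian.

Our main contribution is to show that for the two-dimensional Stokes system they can. On periodic grids we prove three results.
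\begin{enumerate}
\item There is a Petrov--Galerkin $V(1,0)$-cycle with finite constant stencils that solves the MAC system exactly (Theorem \ref{thm:exact}). Its stencils do not depend on the mesh size, but their radii depend on the level.
\item Among constant-stencil cycles of radius $r$ on every level, in the additive form of Definition \ref{def:cycle}, the optimal convergence factor lies between $e^{-Cr^2}$ and $Ce^{-\gamma r^2}$ (Theorem \ref{thm:main}). The upper bound is uniform in the number of levels. The interpolation that attains it is a small correction of bilinear interpolation.
\item A mirror-symmetric cycle of radius $r$ has convergence factor at least $((3-\sqrt5)/2)^{r+1}$. This covers all the local methods of \cite{He22}. The five-point Laplacian and the three-dimensional MAC scheme have no exact constant-stencil cycle, and obey an exponential lower bound when the relaxation is bounded (Theorem \ref{thm:barrier}).
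\end{enumerate}

The results come from a count at complex frequencies. Relaxation does not change exponential solutions of the homogeneous equations, so the coarse grid must distinguish those that alias to one another. In two dimensions, apart from the constants, at most two of them alias, however far we coarsen. One unknown per cell is too few to separate them, and the three Stokes unknowns are enough.

Section \ref{sec:disc} describes the discretization and the class of cycles. Section \ref{sec:lfa} contains the analysis, and Section \ref{sec:concl} concludes. Three technical estimates are proved in the Appendix.

\section{Discretization}\label{sec:disc}

We discretize $-\Delta\bu+\nabla p=\boldsymbol f$, $\nabla\cdot\bu=0$, with $\bu=(u,v)^T$, on a periodic square with mesh size $h$. Cells are indexed by $m\in\Z^2$. Each cell carries $u$ on its right edge, $v$ on its top edge and $p$ at its center. We replace $p$ by $hp$, and multiply the two equations by $h^2$ and $-h$. The MAC system becomes
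\[
\cL x=\begin{pmatrix}A&B^T\\ B&0\end{pmatrix}\begin{pmatrix}\bu\\ p\end{pmatrix}=f ,
\]
where $A$ is the five-point vector Laplacian and $B^T$ is the forward-difference gradient, both with unit spacing. The kernel of $\cL$ consists of the constants. We measure errors modulo constants, in the discrete $H^1\times L^2$ norm
\[
\|x\|^2=\bu^TA\bu+\sum_m|p(m)-\bar p|^2 ,
\]
where $\bar p$ is the mean of $p$.

Level $0$ is the finest grid. Cell $j$ of level $\ell+1$ is the union of the nine cells of level $\ell$ around the cell $3j$. Every level has three unknowns per cell.

\begin{definition}\label{def:cycle}
A constant-stencil cycle of radius $r$ is a sequence of real operators $(M_\ell,P_\ell,R_\ell)_{\ell\ge0}$. Here $M_\ell$ acts on level $\ell$, $P_\ell$ maps level $\ell+1$ to level $\ell$, and $R_\ell$ maps level $\ell$ to level $\ell+1$. All three commute with the translations of level $\ell+1$. The operator $M_\ell$ couples cells $m,m'$ only if $|m-m'|_\infty\le r$. The transfers couple $m$ with the coarse cell $j$ only if $|m-3j|_\infty\le r$.

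On a periodic grid with $n_03^J$ cells per side, and for a coarsest-grid solver $\cB_J$, the cycle is the iteration $x\leftarrow x+\cB_0(f-\cL x)$, where
\begin{equation}\label{eq:cycle}
\cB_\ell=M_\ell+P_\ell\cB_{\ell+1}R_\ell,\qquad 0\le\ell<J .
\end{equation}
\end{definition}

The relaxation may thus treat the nine cells of a coarse cell differently, as a multicolor scheme does. The usual $V$-cycle has the additive form \eqref{eq:cycle}; see \cite{VY}. Indeed, if a level has operator $\cL_\ell$, pre- and postsmoothers $M'$ and $M''$, and transfers $P'$ and $R'$, then
\[
M_\ell=M'+M''-M''\cL_\ell M',\qquad P_\ell=(I-M''\cL_\ell)P',\qquad R_\ell=R'(I-\cL_\ell M').
\]
Definition \ref{def:cycle} does not require a cycle to arise in this way.

\section{Local Fourier analysis}\label{sec:lfa}

\begin{definition}
The convergence factor of a constant-stencil cycle is
\[
\rho=\sup_{n_0,J\ge1}\ \inf_{\cB_J}\ \|I-\cB_0\cL\| .
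\]
The optimal convergence factor $\rho_{\rm opt}(r)$ is the infimum of $\rho$ over the cycles of radius $r$.
\end{definition}

Throughout, $C,c,\gamma$ denote positive constants independent of the grid, the level and $r$. We write $\asymp$ for equality up to such factors, and $\spr$ for the spectral radius.

We allow complex frequencies $\theta\in\C^2$. Put $z=e^{i\theta_1}$, $w=e^{i\theta_2}$ and $F^*(\theta)=F(-\theta)^T$, and let
\[
g=\begin{pmatrix}z-1\\ w-1\end{pmatrix},\qquad q=\begin{pmatrix}w^{-1}-1\\ 1-z^{-1}\end{pmatrix},\qquad a=g^*g=4-2\cos\theta_1-2\cos\theta_2 .
\]
Then $g^*q=0$ and $gg^*+qq^*=aI$. The symbol of $\cL$ satisfies
\begin{equation}\label{eq:symbol}
\widetilde\cL=\begin{pmatrix}aI&g\\ g^*&0\end{pmatrix},\qquad \det\widetilde\cL=-a^2,\qquad
\widetilde\cL^{-1}=\begin{pmatrix}qq^*/a^2&g/a\\ g^*/a&-1\end{pmatrix}.
\end{equation}
Its kernel has dimension three at $\theta\in2\pi\Z^2$, and dimension one at the other zeros of $a$.

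The $N$-harmonics of $\xi\in\C^2$ are the frequencies $\theta^k=(\xi+2\pi k)/N$, with $k\in\Z^2$ taken modulo $N$. Their Fourier modes span the grid functions that satisfy $x(m+Nj)=e^{i\xi\cdot j}x(m)$. An operator commuting with shifts by three cells has a $27\times27$ symbol, which depends on $\xi$. We write it either in the basis of $3$-harmonics or in the \emph{cell basis} of the $27$ unknowns of a coarse cell. In the cell basis the symbol is $2\pi$-periodic, and its Fourier coefficients are the stencil entries. The change of basis has entries $e^{i\theta^k\cdot m}/3$ and is unitary for real $\xi$.

\subsection{Harmonics at complex frequencies}

\begin{theorem}\label{thm:two}
For every $N\ge1$ and $\xi\in\C^2$, at most two $N$-harmonics of $\xi$ satisfy $|a(\theta^k)|\le N^{-2}$.
\end{theorem}

For exact zeros of $a$, this is the known two-to-one property of Harnack curves \cite{KOS}. We need the quantitative form, and prove it directly.

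\begin{proof}
Write $\theta=(\alpha+is,\beta+it)$. All harmonics have the same $(s,t)$. We have $a/2=(1-\cos\theta_1)+(1-\cos\theta_2)$ and $|1-\cos\theta_1|=\cosh s-\cos\alpha$. Hence both
\[
\cosh s-\cos\alpha-\cosh t+\cos\beta\qquad\text{and}\qquad \tfrac12\re a=2-\cosh s\cos\alpha-\cosh t\cos\beta
\]
have modulus at most $|a|/2$. As affine functions of $(\cos\alpha,\cos\beta)$, they have a unique common zero $(X_1,X_2)$, which depends only on $(s,t)$. The numbers $y_1=\cos\alpha-X_1$ and $y_2=\cos\beta-X_2$ satisfy $|y_1-y_2|\le|a|/2$ and $|y_1\cosh s+y_2\cosh t|\le|a|/2$. Solving for them gives
\begin{equation}\label{eq:cos}
\max\{|\cos\alpha-X_1|,\ |\cos\beta-X_2|\}\le|a(\theta)|/2 .
\end{equation}

Call a harmonic small if $|a|\le N^{-2}$. Suppose that two small harmonics have $\alpha\ne\alpha'$ modulo $2\pi$. Then $|\cos\alpha-\cos\alpha'|\le N^{-2}$ and $|\sin\frac{\alpha-\alpha'}2|\ge2/N$, so $|\sin\frac{\alpha+\alpha'}2|\le1/(4N)$. Thus $\alpha'$ is within $\pi/(4N)$ of $-\alpha$ modulo $2\pi$, and is determined by $\alpha$. It follows that $\theta_1$ takes at most two values on the small harmonics, and so does $\theta_2$.

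Three small harmonics would therefore have the form $(\theta_1,\theta_2)$, $(\theta_1',\theta_2)$, $(\theta_1,\theta_2')$. The first two give $|\cos\theta_1-\cos\theta_1'|\le N^{-2}$, and hence
\[
|\sinh s|\le\Big|\sin\frac{\theta_1+\theta_1'}2\Big|\le\frac1{4N}.
\]
Thus $\cosh s-1\le1/(32N^2)$, and likewise for $t$. The formula for $\re a$ now shows that $1-\cos\alpha$ and $1-\cos\alpha'$ are both less than $N^{-2}$. But one of $\alpha,\alpha'$ is at distance at least $\pi/N$ from $2\pi\Z$, and $1-\cos(\pi/N)\ge2N^{-2}$. This is a contradiction.
\end{proof}

\subsection{Cycles with at most exponential convergence}

Reflection in a vertical line of level $1$, with the sign of $u$ reversed, acts on the MAC unknowns of levels $0$ and $1$. We call a cycle \emph{mirror-symmetric} if $M_0$ and $R_0$ commute with this reflection.

Our definitions also apply to the five-point Laplacian, with one unknown per cell and the energy norm, and to the three-dimensional MAC scheme, with four unknowns per cell.

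\begin{theorem}\label{thm:barrier}
Consider a constant-stencil cycle of radius $r\ge1$.
\begin{enumerate}
\item[(a)] For the two-dimensional MAC scheme, if the cycle is mirror-symmetric, then
\[
\rho\ge\Big(\frac{3-\sqrt5}2\Big)^{r+1}.
\]
\item[(b)] For the five-point Laplacian ($\nu=1$) and the three-dimensional MAC scheme ($\nu=4$), if $\|I-M_0\cL\|\le\Lambda$ on all periodic grids, then $\rho\ge\Lambda^{-\nu}e^{-Cr}$.
\end{enumerate}
\end{theorem}

Every finite stencil admits some $\Lambda$, so none of these cycles is exact.

\begin{proof}
Let $F$ be a matrix trigonometric polynomial of degree at most $n$ in each variable, and suppose that $F(\xi^0)$ has the eigenvalue $1$. The maximum principle gives $1\le|F(\xi^0)^j|\le e^{jn|\im\xi^0|_1}\max_{\xi\ \rm real}|F(\xi)^j|$. Taking $j$th roots and letting $j\to\infty$, we obtain
\begin{equation}\label{eq:bern}
\max_{\xi\ \rm real}\spr F(\xi)\ge e^{-n|\im\xi^0|_1}.
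\end{equation}
Put $S=I-M_0\cL$. The error operator $I-\cB_0\cL$ agrees with $S$ on the kernel of $R_0\cL$.

(a) Consider the functions that are even about the vertical edges of the coarse cells and odd about their vertical center lines. The operators $\cL$, $M_0$ and $R_0$ preserve this symmetry. On the coarse grid only zero has it, because $u$ lies on the edges and changes sign under reflection, while $v$ and $p$ lie on the center lines. So the error operator equals $S$ on these functions.

Let $Y$ be the finite-dimensional space of such functions that have period three in $m_2$. On $e^{i\theta_2m_2}Y$, the operator $S$ is a matrix trigonometric polynomial in $\theta_2$ of degree at most $r+1$. Let $\cosh\kappa=3/2$ with $\kappa>0$, and sample $\phi=\cos(\pi x_1/3)e^{-\kappa x_2}$ at the cell centers, with $x_1$ measured from a coarse edge. This function is discrete harmonic. Hence $x=(B^T\phi,0)$ satisfies $\cL x=0$, and it lies in $e^{-\kappa m_2}Y$. By \eqref{eq:bern}, $S$ has an eigenvalue of modulus at least $e^{-\kappa(r+1)}$ for some real $\theta_2$, and $e^{-\kappa}=(3-\sqrt5)/2$. The frequencies of the periodic grids with even $n_0$ are dense, which proves (a).

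(b) For a real grid frequency $\xi\neq0$, the kernel of $R_0\cL$ has codimension at most $\nu$ in the space of $3$-harmonics. In the norm $\|\cdot\|$, the $(\nu+1)$st singular value of the symbol $\widetilde S(\xi)$ is therefore at most $\rho$. Hence $\spr\bigwedge^{\nu+1}\widetilde S(\xi)\le\Lambda^\nu\rho$, and by continuity this holds for all real $\xi$.

In the cell basis, $\bigwedge^{\nu+1}\widetilde S$ has degree $O(r)$. By \eqref{eq:bern}, it suffices to find $\nu+1$ independent solutions of $\cL x=0$ among the harmonics of one complex $\xi$. For the Laplacian take $\theta=(\pm\pi/3,i\kappa)$. In three dimensions take $\theta=(\pm\pi/3,\pm\pi/3,i\kappa')$ with $\cosh\kappa'=2$. At each of these four frequencies the $4\times4$ Stokes symbol has rank two, which gives eight solutions.
\end{proof}

\subsection{Exact cycles}

Without mirror symmetry, the barrier disappears for the two-dimensional Stokes system.

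\begin{theorem}\label{thm:exact}
Let $\cL_0=\cL$. There are real operators $M_\ell,P_\ell,R_\ell$, $\ell\ge0$, each with a finite stencil and commuting with the translations of level $\ell+1$, with the following property. Form the $V(1,0)$-cycle with smoothers $M_\ell$, transfers $P_\ell,R_\ell$, coarse operators $\cL_{\ell+1}=R_\ell\cL_\ell P_\ell$ and an exact coarsest solve. On every periodic grid with $n_03^J$ cells per side, one cycle solves every consistent system $\cL x=f$.
\end{theorem}

For $J=1$ this says that the optimal two-grid convergence factor is zero. The proof is Gaussian elimination over Laurent polynomials. The pivots are produced by a general-position argument of the kind used for Bass's stable range theorem \cite{Bass}.

\begin{proof}
Let $\mathcal R$ be the ring of real Laurent polynomials in $\zeta=(e^{i\xi_1},e^{i\xi_2})$. Call a square matrix $F$ over $\mathcal R$ \emph{good} if $\det F\not\equiv0$, $\dim\ker F(1,1)\le3$, and $\dim\ker F(\zeta)\le2$ at all other points of $(\C\setminus\{0\})^2$.

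Let $F$ be good, of size $n\ge4$. The variety $\{(\zeta,y):F(\zeta)y=0\}$ has dimension at most three. Indeed, its parts off the curve $\det F=0$, over this curve without $(1,1)$, and over $(1,1)$ have dimensions at most $2$, $1+2$ and $3$. Its projection to $\C^n$ therefore misses a real vector $y$, and the column $b=Fy$ vanishes nowhere. The set $\{\lambda b(\zeta):\lambda\in\C,\ \zeta\in(\C\setminus\{0\})^2\}$ also has dimension at most three, so it misses a real vector $y'$.

After constant changes of basis in the domain and the range, $y=y'=e_1$. Then $b$ is the first column of $F$, and $b_2,\dots,b_n$ have no common zero. By the Nullstellensatz, $1-b_1=\sum_{j\ge2}h_jb_j$ with $h_j\in\mathcal R$. Row operations thus make the $(1,1)$ entry equal to one, and elimination turns $F$ into $\diag(1,F')$. All these operations are invertible over $\mathcal R$, so $F'$ is good. We can repeat the step until the size is three.

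By \eqref{eq:symbol} and Theorem \ref{thm:two}, the symbol of $\cL$ with respect to shifts by $N$ cells is good for every $N$. Here we use that if one harmonic is zero, then the others are real and are not zeros of $a$. Suppose that $\cL_\ell$ has this property. Applying the elimination with $N=3$ gives operators $U,V$ that have finite stencils, as do their inverses, such that
\begin{equation}\label{eq:ULV}
U\cL_\ell V=\diag(I_{24},\cL_{\ell+1}).
\end{equation}
Set
\[
M_\ell=V\diag(I_{24},0)U,\qquad P_\ell=V\begin{pmatrix}0\\ I_3\end{pmatrix},\qquad R_\ell=\begin{pmatrix}0&I_3\end{pmatrix}U .
\]
Then $\cL_{\ell+1}=R_\ell\cL_\ell P_\ell$. On the infinite grid, $P_\ell$ maps the solutions of $\cL_{\ell+1}y=0$ bijectively onto those of $\cL_\ell x=0$, and it commutes with shifts. So the symbol of $\cL_{\ell+1}$ for $N$ has the same kernel dimensions as that of $\cL_\ell$ for $3N$. The induction continues.

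Finally, let $f$ be in the range of $\cL_\ell$ on a periodic grid. By \eqref{eq:ULV}, the restricted residual $R_\ell(f-\cL_\ell M_\ell f)=R_\ell f$ is in the range of $\cL_{\ell+1}$. Every solution of $\cL_{\ell+1}y=R_\ell f$ satisfies $\cL_\ell(M_\ell f+P_\ell y)=f$. Induction from the coarsest level completes the proof.
\end{proof}

\subsection{The optimal convergence factor}

We now require the same radius on every level.

\begin{theorem}\label{thm:main}
For the periodic two-dimensional MAC scheme with coarsening by three, there are $C,\gamma>0$ such that
\[
e^{-Cr^2}\le\rho_{\rm opt}(r)\le Ce^{-\gamma r^2}\qquad\text{for all integers } r\ge1 .
\]
The upper bound is attained by cycles \eqref{eq:cycle} with $R_\ell=P_\ell^T$ and $\|I-M_0\cL\|\le C$.
\end{theorem}

One cycle therefore reduces the error by a small factor $\varepsilon$ with radius of order $\sqrt{\log(1/\varepsilon)}$. In the cases of Theorem \ref{thm:barrier}, with $\Lambda$ fixed, the radius must be at least of order $\log(1/\varepsilon)$.

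The elimination above gives no control that is uniform in the level, so the upper bound needs a different construction. We first prove the lower bound, by a rank count familiar from hierarchical matrices.

\subsubsection{The lower bound}

Let $n=3(3r+1)^2$. Choose $J$ with $3^J>n$, and put $t=r3^J$ and $n_0=11r$. Let $Q_t$ be the set of fine cells with $|m|_\infty\le t$. Expand \eqref{eq:cycle}. The terms that do not contain $\cB_J$ have radius at most $t$, and $P_0\cdots P_{J-1}$ has radius at most $t/2$. So if $f$ vanishes on $Q_{2t}$, then $\cB_0f$ on $Q_t$ is a linear function of at most $n$ unknowns of level $J$.

The discrete harmonic polynomials $\phi$ of degree at most $n$ form a space of dimension at least $2n+1$. The fields $x=(\bu,0)$ with $\bu=B^T\phi$ and $\bu(0)=0$ thus form a space of dimension at least $2n-2>n$, and they satisfy $\cL x=0$ on $\Z^2$. Let $\psi$ be a cutoff with Lipschitz constant $1/t$, equal to one on $Q_{3t}$ and to zero outside $Q_{4t}$. Then $\cL(\psi x)=0$ on $Q_{2t}$, so some $x\ne0$ has $\cB_0\cL(\psi x)=0$ on $Q_t$. With $\nabla$ denoting forward differences, this gives
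\[
\|(I-\cB_0\cL)\psi x\|^2\ge\sum_{m\in[0,t)^2}|\nabla\bu(m)|^2,\qquad \|\psi x\|^2\le Ct^2\max_{Q_{5t}}|\nabla\bu|^2 .
\]

Let $\sigma=\lfloor t/(n+1)\rfloor\ge t/(2n+2)$. The square $[0,t)^2$ contains $\sigma^2$ disjoint grids of $(n+1)^2$ points with spacing $\sigma$. On $[-5t,5t]$, their one-dimensional Lagrange polynomials are bounded by $(6t/\sigma)^n/(j!(n-j)!)\le C^n$. Interpolate the nonzero polynomial $\nabla\bu$ on each grid, and sum over the grids. We obtain
\[
0<t^2\max_{Q_{5t}}|\nabla\bu|^2\le C^n\sum_{m\in[0,t)^2}|\nabla\bu(m)|^2 .
\]
Hence $\rho\ge C^{-n}\ge e^{-C'r^2}$. \qed

\subsubsection{Sampled Green's functions}

As in multilevel summation \cite{BL}, each coarse level will apply a sampled Green's function. Put $\jx=1+|\xi|$. A family of entire functions on $\C^2$, indexed by the level, \emph{belongs to $\cG$} if it is bounded by $e^{C\jx^2}$ with one constant $C$. The class $\cG$ is closed under sums and products, and has two further properties.

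\emph{Decay.} The Fourier coefficients of a $2\pi$-periodic member of $\cG$ are bounded by $Ce^{-\gamma|j|^2}$. This follows by shifting the contour by an imaginary multiple of $j$.

\emph{Division.} If $F,H\in\cG$, $|H(\xi^0)|\ge c$ at a fixed point $\xi^0$, and $F/H$ is entire, then $F/H\in\cG$. To see this, let $t=\jx+|\xi^0|$. On the ball of radius $2t$ about $\xi^0$, the subharmonic function $\log|H|$ is at most $Ct^2$ and has mean at least $\log c$. Its mean on the smaller ball of radius $t$ about $\xi$ is therefore at least $-C't^2$. The mean value inequality for $\log|F/H|$ gives the claim.

For $N=3^\ell$, let $T_N=\diag(N,N,1)$ and $\cK_N=\{k\in\Z^2:|k|_\infty<N/2\}$. With $\theta^k=(\xi+2\pi k)/N$, define
\[
\sL_k(\xi)=T_N\widetilde\cL(\theta^k)T_N,\qquad
G_\ell(\xi)=\sum_{k\in\cK_N}\sL_k(\xi)^{-1}-\sum_{k\in\cK_N\setminus\{0\}}\sL_k(0)^{-1}.
\]
Then $G_0=\widetilde\cL^{-1}$, and $G_\ell$ is $2\pi$-periodic. Up to scaling and a constant matrix, $G_\ell$ is the symbol of the Green's function sampled at every $N$th cell. Let also
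\[
t_k=N^2|a(\theta^k)|,\qquad b_0=N^2a(\theta^0),\qquad b_k=\frac{a(\theta^k)}{a(2\pi k/N)}\quad(k\neq0).
\]
For $\cI\subset\cK_N$ with $|\cI|\le2$, put $D_{\ell,\cI}=\prod_{k\in\cK_N\setminus\cI}b_k$. The full product $D_\ell=D_{\ell,\emptyset}$ is $2\pi$-periodic. The next two lemmas are proved in the Appendix.

\begin{lemma}\label{lem:prod}
The following hold uniformly in $\ell$ and $\cI$.
\begin{enumerate}
\item[(i)] $|D_{\ell,\cI}(\xi)|\le e^{C\jx^2}$. Moreover, if $k\in\cK_N$ and $t_k\le1$, then $|k|\le C\jx$.
\item[(ii)] If $0<\tau\le1$ and $t_k\ge\tau$ for all $k\notin\cI$, then $|D_{\ell,\cI}(\xi)|\ge\tau^2e^{-C\jx^2}$.
\item[(iii)] $D_\ell^2G_\ell\in\cG$. For real $\xi$, $D_\ell(\xi)\asymp a(\xi)$ and $|G_\ell(\xi)|\le C/a(\xi)$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:trans}
There is $C_1>0$ such that, for all $N=3^\ell$, all $\xi$ and all distinct $k,k'\in\cK_N$,
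\[
t_k+t_{k'}+N^3\,|g^*(\theta^{k'})q(\theta^k)|\,|q^*(\theta^k)|\ge e^{-C_1\jx}.
\]
\end{lemma}

Lemma \ref{lem:trans} says that the two velocity values of a single fine cell separate two aliased solutions.

\subsubsection{Interpolation and relaxation}

Fix $\ell$. In this part $N=3^{\ell+1}$, $\sL_k$ refers to this $N$, and $T=T_3$. Let $\chi_k=1$ for $k\in3\Z^2$, and $\chi_k=0$ otherwise. The normalized symbol of bilinear interpolation is
\[
\varpi(\xi)=\prod_{i=1}^2\Big(\frac{1+2\cos(\xi_i/3)}3\Big)^2 .
\]
We correct it so that it reproduces all exponential solutions.

\begin{theorem}\label{thm:interp}
For every $\eta>0$ there is a family in $\cG$ of $6\pi$-periodic $3\times3$ matrix functions $\Pi$, one for each $\ell$ and with real Fourier coefficients, such that
\begin{gather}
(\Pi-\chi_kI)\sL_k^{-1}\ \text{is entire for every }k\in\Z^2,\label{eq:adm}\\
|\Pi(\xi)-\varpi(\xi)I|\le\eta\,a(\xi)^{3/4}\quad\text{for real }\xi .\label{eq:close}
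\end{gather}
\end{theorem}

We use the following case of Skoda's division theorem \cite[Th\'eor\`eme 1]{Skoda}. Let $f=(f_1,\dots,f_n)$, $n\ge3$, be entire on $\C^2$, and let $\lambda>0$. If the right side below is finite, then there are entire $h_j$ with $\sum h_jf_j=1$ and
\begin{equation}\label{eq:skoda}
\int_{\C^2}|h|^2|f|^{-8}e^{-\lambda|\xi|^2}\le2\int_{\C^2}|f|^{-10}e^{-\lambda|\xi|^2}.
\end{equation}
It is essential here that the constant does not depend on $n$.

\begin{proof}
Call a pair $(f,X)$, of an entire function and an entire matrix function, \emph{admissible} if $(X-\chi_kfI)\sL_k^{-1}$ is entire for all $k$. Linear combinations of admissible pairs with entire coefficients are admissible. We seek a pair with $f=1$.

\emph{Step 1: explicit pairs.} Let $\cI\subset\cK_N$ with $|\cI|\le2$, and write $D_\cI=D_{\ell+1,\cI}$. For $k\in\cK_N\setminus\cI$, the matrix $D_\cI^2\sL_k^{-1}$ is entire. So if $\chi$ has a constant value $\chi_\cI$ on $\cI$, with $\chi_\emptyset=0$, then $D_\cI^2\,(1,\chi_\cI I)$ is admissible.

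Otherwise $\cI=\{k,k'\}$ with $\chi_k=1$ and $\chi_{k'}=0$. Put $K=-\operatorname{adj}\sL_k$ and $Z=e_ie_3^T\sL_{k'}$, where $i\in\{1,2\}$. We claim that $D_\cI^2\,(\operatorname{tr}(ZK),KZ)$ is admissible. The matrix $KZ\sL_{k'}^{-1}$ is clearly entire. The entries of $KZK-\operatorname{tr}(ZK)K$ are combinations of the $2\times2$ minors of $K$. By Jacobi's identity these minors are divisible by $\det\sL_k$, which proves the claim. By \eqref{eq:symbol},
\begin{equation}\label{eq:trace}
\operatorname{tr}(ZK)=N^3\,g^*(\theta^{k'})q(\theta^k)\,q_i^*(\theta^k).
\end{equation}

\emph{Step 2: a pair with $f=1$.} Multiply each pair from Step 1 by $\exp(-\sum_{k\in\cI}|k|)$, and list the results as $(f_j,X_j)$. Since $|\sL_k(\xi)|\le(1+|k|)^2e^{C\jx}$, Lemma \ref{lem:prod}(i) gives
\[
\sum_j\big(|f_j|^2+|X_j|^2\big)\le e^{C\jx^2}.
\]
Given $\xi$, let $\tau=\frac13e^{-C_1\jx}$ and $\cI=\{k\in\cK_N:t_k<\tau\}$. By Theorem \ref{thm:two}, $|\cI|\le2$. By Lemma \ref{lem:prod}, both the weight of $\cI$ and $|D_\cI(\xi)|$ are at least $e^{-C\jx^2}$. If $\chi$ is not constant on $\cI$, Lemma \ref{lem:trans} shows that \eqref{eq:trace} has modulus at least $\tau/2$ for some $i$. In every case,
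\[
\sum_j|f_j(\xi)|^2\ge e^{-C\jx^2}.
\]
Apply \eqref{eq:skoda} with a large $\lambda$ independent of $\ell$. The mean value inequality on unit balls gives $|h|\le e^{C\jx^2}$. Hence $X=\sum h_jX_j$ belongs to $\cG$ and satisfies \eqref{eq:adm}.

\emph{Step 3: periodicity.} Condition \eqref{eq:adm} is invariant under translations by $6\pi\Z^2$. It is a divisibility condition, so it is also preserved by locally uniform limits. For $\lambda'>0$ put
\[
\varphi(\xi)=\frac{\lambda'}\pi\int_{[0,6\pi]^2}e^{-\lambda'(\xi-y)\cdot(\xi-y)}\,dy .
\]
Then $\sum_{j\in\Z^2}\varphi(\xi+6\pi j)=1$ and $|\varphi(\xi)|\le C_{\lambda'}\exp(\lambda'|\im\xi|^2-\frac{\lambda'}2|\re\xi|^2)$. For a large fixed $\lambda'$, the sum $\sum_j(\varphi X)(\xi+6\pi j)$ is therefore a $6\pi$-periodic member of $\cG$ that satisfies \eqref{eq:adm}. The map $F\mapsto\overline{F(-\bar\xi)}$ preserves \eqref{eq:adm}, so averaging with the image makes the Fourier coefficients real. Call the result $Y$.

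\emph{Step 4: closeness to $\varpi$.} Since $\sL_k(-2\pi k)=0$, condition \eqref{eq:adm} gives $Y(2\pi k)=\chi_kI$. Let $Y'=3Y^2-2Y^3$, so that $Y'-I=-(I+2Y)(Y-I)^2$. Then $Y'$ satisfies \eqref{eq:adm}, and $Y'-\chi_kI$ vanishes to second order at $2\pi k$. So does $\varpi-\chi_k$. By Cauchy's estimates, $|Y'-\varpi I|\le Ca$ for real $\xi$, uniformly in $\ell$.

Choose $c_0>0$ with $c_0D_{\ell+1}^2\le1$ for all real $\xi$ and all $\ell$. For an integer $\mu\geq1$, set
\[
\Pi=\varpi I+(1-c_0D_{\ell+1}^2)^\mu\,(Y'-\varpi I).
\]
The difference $\Pi-Y'$ is an entire multiple of $D_{\ell+1}^2$, so \eqref{eq:adm} holds. By Lemma \ref{lem:prod}(iii), for real $\xi$,
\[
|\Pi-\varpi I|\le Ca\,e^{-c\mu a^2}\le C'\mu^{-1/8}a^{3/4}.
\]
A large $\mu$, depending only on $\eta$, gives \eqref{eq:close}.
\end{proof}

Let $\widehat x(\theta)=\sum_mx(m)e^{-im\cdot\theta}$. An interpolation with symbol $\widetilde P$ acts by $\widehat{Px}(\theta)=\widetilde P(\theta)\widehat x(3\theta)$. Its transpose acts by
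\[
\widehat{P^Tf}(\xi)=\frac19\sum_\beta\widetilde P^*(\vartheta^\beta)\widehat f(\vartheta^\beta),\qquad \vartheta^\beta=\frac{\xi+2\pi\beta}3,\quad\beta\in\cK_3 .
\]
Let $P^\infty_\ell$ have the symbol $3T\Pi(3\theta)$, and define
\begin{equation}\label{eq:M}
M^\infty_\ell=G_\ell-P_\ell^\infty G_{\ell+1}(P^\infty_\ell)^T
\end{equation}
at the level of symbols. In the basis of harmonics, its $(\beta,\beta')$ block is
\begin{equation}\label{eq:block}
\delta_{\beta\beta'}G_\ell(\vartheta^\beta)-T\,\Pi(\xi+2\pi\beta)\,G_{\ell+1}(\xi)\,\Pi^*(\xi+2\pi\beta')\,T .
\end{equation}
By \eqref{eq:adm} and its adjoint,
\[
\Pi(\xi+2\pi\beta)\,\sL_k^{-1}\,\Pi^*(\xi+2\pi\beta')-\chi_{k-\beta}\chi_{k-\beta'}\sL_k^{-1}
\]
is entire. Also, $G_\ell(\vartheta^\beta)$ differs from $\sum_{k\in\cK_N}\chi_{k-\beta}T\sL_k^{-1}T$ by a constant matrix. Summing over $k$, we find that all poles in \eqref{eq:block} cancel.

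By Lemma \ref{lem:prod}(iii), the product of \eqref{eq:block} with $D_\ell(\vartheta^\beta)^2D_{\ell+1}(\xi)^2$ belongs to $\cG$. This factor is in $\cG$ and is bounded below at $\xi=(\pi,\pi)$. By division, \eqref{eq:block} belongs to $\cG$. By decay, applied in the cell basis, the real stencils of $M_\ell^\infty$ and $P_\ell^\infty$ are bounded by $Ce^{-\gamma|j|^2}$ at offset $j$, uniformly in $\ell$.

\subsubsection{Truncation and the upper bound}

It remains to cut off the stencils and to show that the resulting errors do not accumulate over the levels. On a periodic grid with $n^2$ cells, let
\[
\|x\|_s^2=n^{-2}\sum_{\theta\ne0}a(\theta)^s\big(a(\theta)|\widehat\bu(\theta)|^2+|\widehat p(\theta)|^2\big),
\]
so that $\|\cdot\|_0=\|\cdot\|$. Let $\bar P$ be the interpolation with symbol $3T\varpi(3\theta)$. This is bilinear interpolation in the cell index, with the pressure rescaled. The following lemma is proved in the Appendix.

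\begin{lemma}\label{lem:stab}
There is $\eta_0>0$ with the following property. Suppose that $|\widetilde P_\ell(\theta)-3T\varpi(3\theta)|\le\eta_0\,a(3\theta)^{3/4}$ for all real $\theta$ and all $\ell$. Then, for mean-zero functions $y_\ell$ on level $\ell$,
\[
\Big\|\sum_{\ell<J}P_0\cdots P_{\ell-1}y_\ell\Big\|^2\le C\sum_{\ell<J}\|y_\ell\|_{-1/4}^2 .
\]
\end{lemma}

\begin{proof}[Proof of the upper bound in Theorem \ref{thm:main}]
The zero cycle has $\rho=1$, so we may assume that $r$ is large. Fix $\eta=\eta_0/18$ in Theorem \ref{thm:interp}.

In the cell basis, truncate the Fourier series of $M_\ell^\infty$ and $P_\ell^\infty$ to $|j|_\infty\le r/3-1$. Then adjust the coefficients with $|j|_\infty\le2$ to restore all derivatives of order at most three at $\xi=0$. This requires solving a fixed real Vandermonde system, whose data are moments of the discarded Gaussian tails. The resulting operators $M_\ell$ and $P_\ell$ have radius $r$, and for real $\xi$,
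\begin{equation}\label{eq:trunc}
|\widetilde M_\ell-\widetilde M^\infty_\ell|+|\widetilde P_\ell-\widetilde P_\ell^\infty|\le\varepsilon\,a(\xi)^2,\qquad\varepsilon=Ce^{-\gamma r^2}.
\end{equation}
For large $r$, Lemma \ref{lem:stab} applies. The symbol of $M_0$ is bounded independently of $r$, so $\|I-M_0\cL\|\le C$.

On a periodic grid, let $G_\ell$ act by its symbol on the nonzero frequencies and by zero on constants. Take $R_\ell=P_\ell^T$ and $\cB_J=G_J$. Since $\widetilde P_\ell(2\pi\beta/3)=0$ for $\beta\ne0$, the restriction preserves mean zero. Consider the defect
\[
E_\ell=G_\ell-M_\ell-P_\ell G_{\ell+1}P_\ell^T .
\]
For $\xi\ne0$, its symbol has norm at most $C\varepsilon a(\xi)$, by \eqref{eq:M}, \eqref{eq:trunc} and $|G_{\ell+1}|\le C/a$. For $\xi=0$, its blocks with $\beta,\beta'\ne0$ vanish. Indeed, by \eqref{eq:close} the second term of \eqref{eq:block} is then $O(a(\xi)^{1/2})$ as $\xi\to0$.

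Let $\|\cdot\|_s'$ be the norm dual to $\|\cdot\|_s$ on mean-zero functions. It has the weights $a^{-s-1}$ for the velocity and $a^{-s}$ for the pressure. Since $a(3\theta)\le9a(\theta)\le72$, we obtain
\[
|f^TE_\ell f'|\le C\varepsilon\,\|f\|_{-1/4}'\,\|f'\|'_{-1/4}
\]
for all mean-zero $f,f'$ on level $\ell$.

Now let $f,f'$ have mean zero on level $0$. Put $f_\ell=P_{\ell-1}^T\cdots P_0^Tf$, and define $f_\ell'$ in the same way. The dual form of Lemma \ref{lem:stab} is $\sum_{\ell<J}(\|f_\ell\|'_{-1/4})^2\le C(\|f\|_0')^2$. Since $G_\ell-\cB_\ell=E_\ell+P_\ell(G_{\ell+1}-\cB_{\ell+1})P_\ell^T$, it follows that
\[
|f^T(G_0-\cB_0)f'|=\Big|\sum_{\ell<J}f_\ell^TE_\ell f_\ell'\Big|\le C\varepsilon\,\|f\|_0'\,\|f'\|_0' .
\]
Take $f'=\cL x$. Then $\|f'\|_0'\le C\|x\|$, and $G_0f'=x$ modulo constants. The supremum over $f$ gives $\|(I-\cB_0\cL)x\|\le C\varepsilon\|x\|$, with $C$ independent of $n_0$ and $J$.
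\end{proof}

\section{Conclusion}\label{sec:concl}

We have optimized constant-stencil multigrid with coarsening by three over all of its components, for the periodic two-dimensional MAC scheme. With finite stencils that may grow from level to level, one Petrov--Galerkin $V(1,0)$-cycle is a direct solver. With radius $r$ on every level, the optimal convergence factor of cycles in additive form is $\exp(-\Theta(r^2))$. Mirror-symmetric cycles converge at best exponentially in $r$. With bounded relaxation, so do all constant-stencil cycles for the five-point Laplacian and the three-dimensional MAC scheme. The difference lies in whether the coarse unknowns can separate aliased solutions at complex frequencies, which smoothing analysis does not examine.

These are existence results, and we have not computed the constants or the stencils. The cycles of radius $r$ are given by \eqref{eq:cycle}, without coarse-grid matrices. It remains open whether the same rate can be reached in Petrov--Galerkin form, and whether it can be reached with no-slip walls by changing the stencils only near the boundary.

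\section*{Appendix}

\begin{proof}[Proof of Lemma \ref{lem:prod}]
Call $k\in\cK_N$ \emph{far} if $|k|>C_0\jx$, where $C_0$ is a large constant, and \emph{near} otherwise. The far indices are invariant under rotation by a right angle.

\emph{Far indices.} Let $\phi=2\pi k/N$. On a complex ball of radius $c|\phi|$ about $\phi$, both $a(\theta)/a(\phi)$ and $\theta\cdot\theta/|\phi|^2$ are within $1/2$ of one. On this ball,
\begin{equation}\label{eq:far}
\log a(\theta)=\log(\theta\cdot\theta)+O(|\phi|^2),\qquad \frac{g(\theta)}{a(\theta)}=\frac i2\nabla\log(\theta\cdot\theta)+O(1).
\end{equation}
For large $C_0$, the point $\theta^k=\phi+\xi/N$ lies in the ball of half that radius. In particular, $\frac12\le|b_k|\le\frac32$ and $t_k>1$.

Expand $\log b_k$ in $\xi$, and sum over the four rotations of $k$. The linear terms cancel because $a$ is even. The Hessians of $\log(\theta\cdot\theta)$ are symmetric and trace-free, so they change sign under a right-angle rotation and also cancel. By \eqref{eq:far} and Cauchy's estimates, what remains is $O(|\xi|^2/N^2+|\xi|^3/|k|^3)$. Hence
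\[
\Big|\sum_{k\ \rm far}\log|b_k|\Big|\le C\jx^2 .
\]
Omitting at most two terms does not affect this bound.

\emph{Near indices.} These satisfy $|k|\le n:=\min\{N,C_0\jx\}$, so there are $O(n^2)$ of them. We have $|b_k|\asymp t_k/(1+|k|^2)$ and
\[
\sum_{k\ \rm near}\Big|\log\frac{1+|k|^2}{n^2}\Big|\le Cn^2 .
\]
It therefore suffices to estimate the sum of $\log(t_k/n^2)$ over the near $k\notin\cI$. From $|a(\theta)|\le\min\{8,|\theta|^2\}e^{|\im\theta|}$ we get $t_k\le Cn^2e^{|\xi|/N}$. The sum is thus at most $Cn^2(1+|\xi|/N)\le C\jx^2$. This proves (i).

For $t\ge1$, inequality \eqref{eq:cos} confines each coordinate of $\re\theta^k$ with $t_k\le t$ to two arcs of length $C\sqrt t/N$. So there are at most $Ct$ such indices. Order the numbers $t_k$ with $k\notin\cI$ near. By this count and Theorem \ref{thm:two}, the $j$th smallest is at least $cj$ for $j\ge3$. The two smallest are at least $\tau$. Since $\sum_{j\le Cn^2}|\log(cj/n^2)|\le C'n^2$, the sum is at least $2\log\tau-Cn^2$. This proves (ii).

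\emph{The Green's function.} Consider $\sL_k(\xi)^{-1}-\sL_k(0)^{-1}$ for far $k$. By \eqref{eq:symbol}, its pressure entry is zero, and its velocity block is $O(|\xi|/|k|^3)$. The mixed blocks are differences of $g/(Na)$ and of $g^*/(Na)$. By \eqref{eq:far} and the same cancellation of Hessians, their sum over four rotations is $O(|\xi|^2/|k|^3+|\xi|/(N|k|))$. The far part of $G_\ell$ is therefore $O(\jx)$.

For near $k$, the matrix $D_\ell^2\sL_k^{-1}$ is $D_{\ell,\{k\}}^2\operatorname{adj}\sL_k$ times a bounded constant, and $|\sL_k(0)^{-1}|\le C$ if $k\neq0$. With (i), this gives $D_\ell^2G_\ell\in\cG$.

For $\xi\in[-\pi,\pi]^2$ we have $t_k\ge4$ for all $k\ne0$. By (i) and (ii), $D_\ell\asymp b_0\asymp a(\xi)$. The only unbounded term of $G_\ell$ is $\sL_0^{-1}=O(|\xi|^{-2})$. Periodicity completes (iii).
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:trans}]
Let $\theta,\theta'$ be the representatives of $\theta^k,\theta^{k'}$ with real parts in $[-\pi,\pi]^2$. Then $\omega=\theta'-\theta$ is real and $|\omega|\ge2\pi/N$. Put $W=g^*(\theta')q(\theta)$. Fix a small absolute constant $\delta>0$. We may assume that $t_k,t_{k'}\le\delta^2$.

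If $|\im\theta|\le1$, then
\begin{equation}\label{eq:rea}
\re a(\theta)\ge\tfrac25|\re\theta|^2-2|\im\theta|^2 ,
\end{equation}
and the same holds for $\theta'$. If $|\theta|<1/N$, then $|\re\theta'|\ge5/N$, and \eqref{eq:rea} gives $t_{k'}\ge8$. Hence $|\theta|\ge1/N$, and likewise $|\theta'|\ge1/N$.

\emph{Case 1: $|\im\theta|\le\delta$.} By \eqref{eq:rea}, $|\theta|,|\theta'|\le C\delta$. Also $|\theta\cdot\theta|\le|a(\theta)|+C|\theta|^4\le C\delta^2|\theta|^2$, so $\theta_2=\pm i\theta_1+O(\delta|\theta|)$. Since $g^*(\theta)q(\theta)=0$,
\[
W=\big(g^*(\theta')-g^*(\theta)\big)q(\theta)=\theta_1(\omega_2\mp i\omega_1)+O(\delta|\omega||\theta|).
\]
As $\omega$ is real, $|W|\ge|\omega||\theta|/2\ge N^{-2}$ for small $\delta$. Also $|q^*(\theta)|\ge1/(2N)$, and the claim follows.

\emph{Case 2: $|\im\theta|>\delta$.} Now $N\le|\xi|/\delta$. In the coordinates $(x,y)=g^*(\theta)$, the curve $a=0$ is the cubic
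\[
x^2+y^2+xy(x+y)=0 .
\]
Its quadratic and cubic parts have no common factor, so a line through the origin contains at most one other point of the curve. Moreover, $W=x'y-y'x$. For arbitrary $\theta,\theta'\in\C^2$, the equations $a(\theta)=a(\theta')=W=0$ therefore force one of the vectors $g^*(\theta)$, $g^*(\theta')$, $g^*(\theta)-g^*(\theta')$ to vanish. By the Nullstellensatz for Laurent polynomials in four variables, there is an absolute integer $n$ such that, at our two points,
\[
\big(|g^*(\theta)|\,|g^*(\theta')|\,|g^*(\theta)-g^*(\theta')|\big)^n\le Ce^{C|\im\theta|}\big(|a(\theta)|+|a(\theta')|+|W|\big).
\]
The three factors on the left, and also $|q^*(\theta)|$, are at least $cN^{-1}e^{-|\im\theta|}\ge e^{-C\jx}$. The claim follows.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:stab}]
We perturb the standard stability argument for multiscale decompositions \cite{Dahmen}. We first show that, for mean-zero $y$,
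\begin{equation}\label{eq:bil}
\|\bar P^jy\|_s\le C3^{-sj}\|y\|_s,\qquad s=\pm\tfrac14 .
\end{equation}
With $N=3^j$, the symbol of $\bar P^j$ is $NT_NF(\theta)$, where
\[
F(\theta)=\prod_{i=1}^2\frac{\sin^2(N\theta_i/2)}{N^2\sin^2(\theta_i/2)} .
\]
By Parseval's identity, \eqref{eq:bil} follows from
\[
\sum_{k\in\cK_N}\big(N^2a(\theta^k)\big)^\sigma F(\theta^k)^2\le Ca(\xi)^\sigma,\qquad 0\ne\xi\in[-\pi,\pi]^2,\quad\sigma\in\{s,1+s\}.
\]
The term $k=0$ satisfies this bound because $F\le1$. For $k\ne0$, we have $(N^2a(\theta^k))^\sigma\le C|k|^{5/2}$ and $F(\theta^k)\le C|\xi|^2\prod_i(1+|k_i|)^{-2}$. These terms sum to $O(|\xi|^4)$, which proves \eqref{eq:bil}.

The hypothesis and $a(3\theta)\le9a(\theta)$ give
\begin{equation}\label{eq:pert}
\|(P_\ell-\bar P)x\|_{-1/4}\le C\eta_0\|x\|_{1/4}.
\end{equation}
Let $x_J=0$ and $x_\ell=y_\ell+P_\ell x_{\ell+1}$. We must bound $\|x_0\|$. Put $y'_\ell=y_\ell+(P_\ell-\bar P)x_{\ell+1}$. All these functions have mean zero, and $x_\ell=\sum_{0\le j<J-\ell}\bar P^jy'_{\ell+j}$. By \eqref{eq:bil}, the bound $\|\cdot\|_{1/4}\le C\|\cdot\|_{-1/4}$ and Young's inequality,
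\[
\sum_\ell\|x_\ell\|_{1/4}^2\le C\sum_\ell\|y'_\ell\|_{-1/4}^2 .
\]
For small $\eta_0$, this and \eqref{eq:pert} give $\sum_\ell\|y'_\ell\|^2_{-1/4}\le4\sum_\ell\|y_\ell\|^2_{-1/4}$.

Finally, for $\ell\le j$, the inner product of $\bar P^\ell y'_\ell$ and $\bar P^jy'_j$ associated with $\|\cdot\|_0$ has modulus at most
\[
\|\bar P^\ell y'_\ell\|_{-1/4}\,\|\bar P^jy_j'\|_{1/4}\le C3^{-(j-\ell)/4}\|y'_\ell\|_{-1/4}\|y'_j\|_{-1/4}.
\]
Summing over $\ell$ and $j$ proves the lemma.
\end{proof}

\end{document}
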